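# Freezing the Context: Latent Identification without Injectivity and Optimal Temporal Blocks for Decision-Making

Claude

*Autonomous unpublished manuscript*

## Abstract

A planner can adapt to a hidden, evolving context only if trajectories determine that context. The guarantee behind Ada-Diffuser (Feng et al., 2026) assumes that three conditional-distribution operators are injective and that a cross-ratio of transition densities separates contexts. We remove all three injectivity assumptions. If transitions have positive density and the context dynamics are nondegenerate and of reversible, persistent, jump or quasi-periodic type, the law of the trajectories determines the whole latent process up to one invertible map. The context space is arbitrary, the observation space may be finite, and the agent may influence the context. For strictly persistent contexts, blocks of $n$ observations determine the latent posterior to Wasserstein error $\Theta(1/n)$. In tabular models, $N\ge n$ such blocks give minimax error $\Theta(1/n+1/\log N)$. The $1/n$ lower bound holds even under the assumptions of Feng et al., so those assumptions do not make any finite block sufficient for a continuous context.

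## 1 Introduction

Wind, friction and changing goals affect how an agent moves and what it is rewarded for, but they are rarely recorded. Latent-aware planners infer such contexts from offline trajectories. This is meaningful only if all models that fit the data agree on the context, up to a change of labels.

Theorem 1 of Feng et al. (2026) states that the posterior $p(c_t\mid x_{t-2:t+1})$ is identified in this sense from four consecutive observations. Its main hypothesis is the injectivity of three operators. One of these requires the distribution of a single observation to reveal the entire distribution of the context. This fails, for example, in every finite MDP with more contexts than state-action pairs. *Can a continuous context be identified without injectivity, and how much does a block of given length reveal?*

To answer the first question, we consider paths that stay at one observation for $j$ steps. The data give their densities for $j\ge1$, and we show that these values determine the formal value at $j=0$. A visit of length zero leaves the context no time to move, so the transitions before and after it share one context. Repeating this device gives arbitrarily many measurements of a single $c_t$. To answer the second question, we make the extrapolation quantitative and construct matching examples.

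**Contributions:** (1) We identify the joint law of observations and contexts with no injectivity assumption on any observation operator, and with a weaker separation condition than that of Feng et al. (Theorem 1). (2) We prove that blocks of length $n$ determine the posterior to order $1/n$ (Theorem 2), and that injectivity does not improve this order (Theorem 3). The use of long blocks in Theorem 1 is therefore unavoidable. (3) We obtain the minimax rate in both block length and sample size (Theorem 4).

## 2 Background and Related Work

*I. Spectral identification.* The four-step argument and the cross-ratio are due to Hu and Shum (2012), who build on Hu and Schennach (2008). Li et al. (2025) and Feng et al. (2026) state versions without Hu and Shum's normalization. All of these works assume injective operators.

*II. Finitely many contexts.* Higgins and Jochmans (2022, 2023) identify latent Markov chains from four observations and finite mixtures of Markov processes from three. Balsells-Rodas et al. (2024, 2026) and Hulsman et al. (2026) treat Markov switching models through finite-mixture arguments. For finite hidden Markov models, Alexandrovich et al. (2016) use longer windows to dispense with linearly independent emissions.

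*III. Continuous latents.* Gassiat et al. (2020) identify hidden Markov models with general state space and additive noise. Their observations do not depend on earlier observations. Diaconis and Freedman (1980) treat mixtures of recurrent Markov chains, where the context is static. For static coin biases, Tian et al. (2017) prove the optimal rate $1/n$, using a passage from moments to Wasserstein distance developed from Kong and Valiant (2017). We borrow that passage and the use of matched moments for lower bounds. In our setting the moments are not observed, because the context moves between measurements.

Dwell times are a classical source of information about hidden chains (Fredkin and Rice, 1986). We use them to freeze a continuous context that drives an autoregressive process.

## 3 Latent Identification in POMDP without Injectivity

### 3.1 Latent Contextual POMDP with Feedback

The observation $x_t=(s_t,a_t)$ lies in a Polish space $\mathcal X$, equipped with a $\sigma$-finite measure $\lambda$ of full support. The context $c_t$ lies in a standard Borel space $\mathcal C$. For $t\ge1$, the following are drawn in turn, each conditionally on everything drawn before:

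$$
c_t\sim Q_{x_{t-1}}(c_{t-1},\cdot),\qquad x_t\sim f(\cdot\mid x_{t-1},c_t)\,\lambda,\qquad r_t\sim R(\cdot\mid x_t,c_t).
$$

The density $f$ combines the dynamics and the expert policy. We observe $x_t$ and the real reward $r_t$, with $r_0=0$. If rewards are not recorded, set $r_t\equiv0$. In the model of Feng et al., $Q_x$ does not depend on $x$.

Write $f_{xy}=f(y\mid x,\cdot)$ and $R_{y,\phi}=\int\phi(r)\,R(dr\mid y,\cdot)$. These are functions of the context, as is the **cross-ratio**

$$
k_{x\bar xy\bar y}=\frac{f_{xy}\,f_{\bar x\bar y}}{f_{x\bar y}\,f_{\bar xy}}. \tag{1}
$$

Fix a countable dense subset of $\mathcal X$. The **signature** $\kappa(c)\in\mathbb R^{\mathbb N}$ lists all $k_{x\bar xy\bar y}(c)$ and $R_{y,\phi}(c)$ with arguments in this subset and with $\phi(r)=\cos(qr)$ or $\sin(qr)$, $q\in\mathbb Q$.

### 3.2 Identifiability of Latent Factors from Dwell Times

**Assumption 1 (Noisy Transitions).** There is a probability measure $m$ on $\mathcal C$ such that:

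1. $(x_0,c_0)$ has a density $\mu_x(c)$ with respect to $\lambda\otimes m$.
2. Each $Q_x$ acts boundedly on $L^2(m)$, and $x\mapsto Q_xg$ is continuous for every $g\in L^2(m)$.
3. For each $c$, the functions $\mu_x(c)$ and $f_{xy}(c)$ are continuous in $(x,y)$, and $R(\cdot\mid y,c)$ is weakly continuous in $y$. Both $\mu$ and $f$ are locally bounded in $(x,y)$, uniformly in $c$.
4. $\inf_cf_{xy}(c)>0$ for every $x,y$.

> **Assumption justification.** The substantive condition is the last one. It holds for positive continuous densities on a compact context space, and for Gaussian transitions on which the context has a bounded effect. It strengthens the requirement of Feng et al. that cross-ratios be positive and bounded.

**Assumption 2 (Context Dynamics).** For every $x$, the operator $Q_x$ has dense range. Moreover, one of the following holds for some probability measure $m_x$ whose density with respect to $m$ is bounded above and away from zero.

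- **(R)** $Q_x$ is self-adjoint on $L^2(m_x)$.
- **(A)** $\int g\,Q_xg\,dm_x\ge0$ for all real $g\in L^2(m_x)$.
- **(J)** $Q_x=w+K$, where $w$ is multiplication by a bounded function with $\inf w>0$ and $K$ is compact.
- **(P)** $\mathcal C$ is a torus, $m_x$ is Haar measure, $Q_xg=g(\cdot+\omega)$ with $\omega$ Diophantine, and $f_{xx}$ is $C^\infty$.

> **Assumption justification.** Dense range says that $L_{c_{t+1}\mid x_t,c_t}$ is injective on $L^2$ densities. The injectivity of $L_{x_{t+1}\mid x_t,c_t}$ assumed by Feng et al. already implies it.
>
> Type (R) includes static contexts, sampled Langevin diffusions and Gaussian autoregressions $c_t=ac_{t-1}+\eta_t$ with $0<|a|<1$. Type (A) includes $\delta I+(1-\delta)K$ for $\delta>1/2$ and any kernel $K$ preserving $m$, reversible or not. Type (J) covers contexts that hold and then jump, and every invertible finite chain. Type (P) covers the phase of the sinusoidal wind $5+5\sin(0.5t)$ of Feng et al., started at random, since $1/(4\pi)$ is Diophantine (Mahler, 1953).

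**Assumption 3 (Separation).** Any two contexts differ in some cross-ratio or in some reward distribution. Equivalently, by continuity, $\kappa$ is injective.

> **Assumption justification.** Feng et al. require separation by cross-ratios alone. The policy cancels from (1), so their condition fails whenever the context affects rewards and actions but not the dynamics. Ours allows this case.

**Theorem 1 (Identifiability without Injectivity).** *Let two models satisfy Assumptions 1–2 and give the same law to $(x_t,r_t)_{t\ge0}$. Their context spaces and types may differ.*

*(a) The process $(x_t,r_t,\kappa(c_t))_{t\ge0}$ has the same law in both models.*

*(b) Suppose both also satisfy Assumption 3. Then there is a Borel isomorphism $h$, between Borel sets that almost surely contain all contexts of the respective models, such that*

$$
(x_t,r_t,h(c_t))_{t\ge0}\ \overset{d}{=}\ (\hat x_t,\hat r_t,\hat c_t)_{t\ge0}.
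$$

The proof is in App. B.2. The map $h$ depends on neither time nor observation. Up to this one map, the theorem identifies $p(c_t\mid x_{t-2:t+1})$ and every other posterior. It also identifies, almost everywhere, the context kernel, the dynamics, the expert policy and the reward law.

Some restriction on the context dynamics beyond dense range is necessary.

**Proposition 1.** *There are two models with eight observations that satisfy Assumptions 1 and 3 and have the same observed law, but for which both conclusions of Theorem 1 fail. Their common context kernel has dense range and a smooth positive density.*

The proof is in App. B.7.

## 4 Latent Identification from Finite Temporal Blocks

### 4.1 The Resolution of a Block

Rewards are not used in this section. Fix a block $b=(b_0,\dots,b_3)$ and a vector $\mathbf k$ of $d$ cross-ratios. The target is

$$
\Pi=\operatorname{Law}\big(\mathbf k(c_2)\mid x_{0:3}=b\big).
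$$

When $\mathbf k$ separates contexts, this is the posterior of Feng et al. in coordinates that do not depend on labels. We take $t=2$; for a later block, restart the clock and impose the conditions on the new initial law.

Let $E$ be the finite set of entries of $b$ and arguments of $\mathbf k$, and let $p$ denote the continuous density of an initial path. For $B\ge2$, the class $\mathfrak M_B$ consists of the models that satisfy Assumption 1, $p(b)\ge B^{-1}$, and

$$
B^{-1}\le f_{xy}\le B,\qquad \mu_x\le B,\qquad \|Q_x\|\le B,\qquad \int g\,Q_xg\,dm\ge B^{-1}\!\int g^2\,dm
$$

for all $x,y\in E$ and real $g$. We call the last inequality *strict persistence*. The class does not restrict the size or dimension of $\mathcal C$.

**Theorem 2 (Resolution of a Block).** *Let $n\ge4$ and $0\le\varepsilon\le1/2$. Suppose two models in $\mathfrak M_B$ satisfy $|p-\hat p|\le\varepsilon$ on all paths in $E$ with at most $n$ observations. Then*

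$$
W_1(\Pi,\hat\Pi)\le C\left(\frac1n+\frac1{\log(1/\varepsilon)}\right),
$$

*where $C=C(B,d)$ and the second term is zero if $\varepsilon=0$. For every polynomial $G$, there are also $C',\gamma>0$, depending only on $B,d,G$, such that*

$$
\left|\int G\,d\Pi-\int G\,d\hat\Pi\right|\le C'(e^{-\gamma n}+\varepsilon^\gamma).
$$

The proof is in App. B.3. Thus the ambiguity in posterior means and variances decays exponentially in the block length.

### 4.2 Optimality, with or without Injectivity

Feng et al. assume that $L_{x_{t-2}\mid x_{t+1}}$, $L_{x_{t+1}\mid x_t,c_t}$ and $L_{x_t\mid x_{t-2},x_{t-1}}$ are injective. Their proof, like that of Hu and Shum, holds the middle observations fixed. We call a model with countable $\mathcal X$ **fully injective** if, for all values of $x_1,x_2$:

- $L_{x_3\mid x_2,c_2}$ is injective on finite signed measures on $\mathcal C$;
- the matrices $p(\cdot,x_1,\cdot)$ and $p(\cdot,x_1,x_2,\cdot)$, normalized as conditional distributions in either direction, are injective on $\ell^1$;
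- the unconditional operator $L_{x_0\mid x_3}$ is injective on $\ell^1$.

**Theorem 3 (Injectivity Does Not Improve the Rate).** *There are a countable $\mathcal X$, a block $b$, a single cross-ratio $\mathbf k$ and constants $B,\gamma>0$ with the following property. For every $n\ge4$, there are two models in $\mathfrak M_B$, each with a static context in an interval, such that:*

1. *They give the same law to $x_{0:n-1}$.*
2. *Both are fully injective, and for every $y$ some cross-ratio $k_{x\bar xy\bar y}$ is positive, bounded and injective.*
3. *$W_1(\Pi,\hat\Pi)\ge\gamma/n$, and no injective Borel map carries the posteriors $p(c_2\mid x_{0:3})$ of one model to those of the other.*

The proof is in App. B.5. These models satisfy the three assumptions of Feng et al. at $t=2$, as well as ours. So their four-observation statement does not hold for continuous contexts without further hypotheses, and neither does the same statement with any longer finite block.

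### 4.3 Sample Complexity

**Theorem 4 (Minimax Rate).** *Let $\mathcal X$ be countable with counting measure, and observe $N$ independent copies of $x_{0:n-1}$, where $4\le n\le N$. Then*

$$
\inf_{\tilde\Pi}\ \sup_{\mathfrak M_B}\ \mathbb E\,W_1(\tilde\Pi,\Pi)\le C(B,d)\left(\frac1n+\frac1{\log N}\right).
$$

*A lower bound of the same order holds for $\mathcal X=\{0,1\}$, $b=(0,0,0,0)$, $\mathbf k=k_{0101}$ and $B\ge128$, even among stationary models.*

The proof is in App. B.6. Blocks of length of order $\log N$ are therefore necessary and sufficient for the best rate.

## 5 Conclusions

For the context dynamics studied here, identification does not need injective observation operators. Time homogeneity supplies repeated measurements of each context through extrapolated dwell times. For a continuous, strictly persistent context, a block of length $n$ resolves the posterior to order $1/n$, and injectivity does not improve this worst-case order.

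# Appendix

## A Discussions and Overview

### A.1 Limitations and Future Work

Positivity at every pair of observations and the four types in Assumption 2 are hypotheses that Feng et al. do not impose. They must hold for the fitted model as well as the true one. The rates require strict persistence, so for Gaussian autoregressive contexts we prove identification but no rate. We make no claim about the computational cost of the estimator in Theorem 4.

### A.2 Discussions on the Theoretical Results

**Q1: Where does the four-step spectral proof break?** It writes an observable operator as $LDL^{-1}$ and infers that this operator is bounded because $D$ is. In infinite dimensions, injectivity does not make $L^{-1}$ bounded, so the inference is unavailable. The problem does not arise for finitely many contexts, and we do not shorten the known windows in that case.

**Q2: What makes observation feedback difficult?** Summing out $x_t$ does not isolate a step of the context chain, because $x_t$ also affects $x_{t+1}$. We can remove only the weighted step $f_{xx}Q_x$, which leaves the unknown factor $1/f_{xx}$. These factors cancel when closed loops are combined into cross-ratios.

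## B Theory

### B.1 Notation List

We write $\langle\alpha,\beta\rangle=\int\alpha\beta\,dm$. Bounded functions act on $L^2(m)$ by multiplication, and hats mark the second model. Define

$$
T_x=f_{xx}Q_x,\qquad P_x^{(j)}=f_{xx}^{-1}T_x^j\quad(j\ge0),\qquad \ell_{xyz}=\frac{f_{xy}f_{yz}f_{zx}}{f_{xx}f_{yy}f_{zz}}.
$$

For $j\ge1$, the operator $P_x^{(j)}=Q_xf_{xx}Q_x\cdots f_{xx}Q_x$ describes $j$ consecutive visits to $x$. We call $\ell_{xyz}$ a *loop ratio based at $x$*. For any base point $o$, cancellation gives

$$
k_{x\bar xy\bar y}=\frac{\ell_{oxy}\,\ell_{o\bar x\bar y}}{\ell_{ox\bar y}\,\ell_{o\bar xy}}. \tag{2}
$$

### B.2 Proof of Theorem 1

**Lemma 1 (Extrapolation to Zero Dwell Time).** *Let two models satisfy Assumptions 1–2, and let $\alpha,\beta\in L^2(m)$ and $\hat\alpha,\hat\beta\in L^2(\hat m)$. If*

$$
\langle\alpha,T_x^j\beta\rangle=\langle\hat\alpha,\hat T_x^j\hat\beta\rangle
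$$

*for all $j\ge1$, then this also holds for $j=0$.*

*Proof.* Replacing $\alpha$ by $\alpha\,dm/dm_x$, we may assume $m=m_x$, and likewise in the second model. For large $|z|$ put

$$
U(z)=\sum_{j\ge0}z^{-j}\langle\alpha,T_x^j\beta\rangle=\langle\alpha,z(z-T_x)^{-1}\beta\rangle .
$$

By hypothesis $U-\hat U$ is a constant $\Delta$, and we must show that $\Delta=0$. Let $\Omega=\{\operatorname{Re}z<0<\operatorname{Im}z\}$. Call a function *regular* if it continues meromorphically to $\Omega$ and tends to zero as $z\to0$ along the ray $\arg z=3\pi/4$.

*Types (R) and (A).* The operator $T_x$ is similar to $S=f_{xx}^{1/2}Q_xf_{xx}^{1/2}$, which has dense range. Its numerical range lies in the real line or in the closed right half-plane. Hence $(z-S)^{-1}$ is holomorphic on $\Omega$, and $\|z(z-S)^{-1}\|\le\sqrt2$ on the ray. Along the ray,

$$
z(z-S)^{-1}S=z\big(z(z-S)^{-1}-I\big)\to0 .
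$$

The range of $S$ is dense, so $z(z-S)^{-1}\to0$ strongly. Thus $U$ is regular.

*Type (J).* Here $T_x=f_{xx}w+f_{xx}K$ is Fredholm of index zero with dense range, so it is invertible. The analytic Fredholm theorem (Reed and Simon, 1980, Theorem VI.14) states that if $K(z)$ is holomorphic and compact-valued on a connected open set, and $I-K(z)$ is invertible somewhere, then its inverse is meromorphic. Apply this to $(z-f_{xx}w)^{-1}f_{xx}K$ on the complement of a compact positive interval containing the values of $f_{xx}w$. The resolvent of $T_x$ is meromorphic there and holomorphic at zero. Thus $U$ is regular.

*Type (P).* The Fourier coefficients of $\log f_{xx}$ decay faster than any power. The Diophantine condition bounds $|1-e^{2\pi i\nu\cdot\omega}|^{-1}$ polynomially in the integer vector $\nu\ne0$. Dividing Fourier coefficients gives $\rho>0$ and a real continuous $\psi$ with

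$$
\log f_{xx}=\log\rho+\psi-\psi(\cdot+\omega).
$$

Then $T_x=\rho\,e^\psi Q_xe^{-\psi}$. Parseval's identity gives $U(z)=\sum_ia_iz/(z-\zeta_i)$, with $\sum_i|a_i|<\infty$ and $|\zeta_i|=\rho$.

*Conclusion.* In every combination of types, $\Delta=V+W$ for large $z$, where $V$ is regular and

$$
W(z)=\sum_i\frac{a_iz}{z-\zeta_i}.
$$

This sum may be empty. The $a_i$ are nonzero and summable, and the $\zeta_i$ are distinct points on at most two circles about zero. The series is holomorphic off these circles, and $W(0)=0$.

Suppose $V+W=\Delta$ in $\Omega$ just outside one of the circles, and let $\zeta_i\in\Omega$ lie on that circle. Dominated convergence gives $(1-1/s)W(s\zeta_i)\to a_i$ as $s\downarrow1$. So $\zeta_i$ is a pole of $V$, and such points cannot accumulate in $\Omega$. The series $W$ is therefore meromorphic across this arc, and the identity continues to the inside. After crossing the circles, let $z\to0$ along the ray to get $\Delta=0$. ∎

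**Step 1: observable quantities.** Fix a path $x_{0:n}$, bounded continuous reward tests $\phi_t$, and bounded measurable functions $g_t$ on $\mathcal C$. Put $e_t=f_{x_{t-1}x_t}R_{x_t,\phi_t}$ and

$$
\Lambda(g_0,\dots,g_n)=\big\langle\mu_{x_0},\ g_0Q_{x_0}\,e_1\,g_1Q_{x_1}\cdots e_n\,g_nQ_{x_n}1\big\rangle .
$$

As a function of $x_{0:n}$, this is a density of the signed measure

$$
A\mapsto\mathbb E\Big[1_A(x_{0:n})\prod_{t=1}^n\phi_t(r_t)\prod_{t=0}^ng_t(c_t)\Big]. \tag{3}
$$

Along a convergent sequence of paths, $\mu_{x_0}$ converges in $L^2$ and each operator converges strongly, by Assumption 1 and dominated convergence. The operators are then uniformly bounded, so their product converges strongly. Hence $\Lambda(1,\dots,1)$ is continuous in the path. Since $\lambda$ has full support, equality of the observed laws gives $\Lambda(1,\dots,1)=\hat\Lambda(1,\dots,1)$ for every path and all tests.

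**Step 2: visits of length zero.** Define

$$
F(j_0,\dots,j_n)=\big\langle\mu_{x_0},\ P_{x_0}^{(j_0)}e_1P_{x_1}^{(j_1)}\cdots e_nP_{x_n}^{(j_n)}1\big\rangle .
$$

If all $j_t\ge1$, this is $\Lambda(1,\dots,1)$ for the path that repeats each $x_t$ exactly $j_t$ times, with test $1$ at the repetitions. So $F=\hat F$ there.

As a function of one index, $F$ has the form $\langle\alpha,T_{x_t}^{j_t}\beta\rangle$. Apply Lemma 1 to $j_0$, then to $j_1$, and so on. This gives $F=\hat F$ for all nonnegative indices, all paths and all tests.

**Step 3: inserting loops.** Replace a visit to $x$ by the four visits $x,y,z,x$ with indices $0,0,0,1$. Keep the original test at the first visit, put $\phi$ at $y$, and put $1$ at the other two. This replaces $Q_x$ by

$$
f_{xx}^{-1}f_{xy}R_{y,\phi}\,f_{yy}^{-1}f_{yz}\,f_{zz}^{-1}f_{zx}\,Q_x=\ell_{xyz}R_{y,\phi}\,Q_x .
$$

We may insert any number of loops at each time. By linearity, $\Lambda(g)=\hat\Lambda(\hat g)$ whenever each $g_t$ is a polynomial in functions $\ell_{x_tyz}R_{y,\phi}$ and $\hat g_t$ is the same polynomial in their hatted versions. The choice $\phi=1$ gives the loop ratios themselves.

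In both models these functions are bounded, and the loop ratios are bounded away from zero. The Stone–Weierstrass theorem extends the equality to continuous functions of finitely many of them. By (2) and the identity $R_{y,\phi}=(\ell_{x_tyy}R_{y,\phi})/\ell_{x_tyy}$, this includes

$$
g_t=G_t\circ\kappa,\qquad \hat g_t=G_t\circ\hat\kappa,
$$

for any bounded continuous $G_t$ of finitely many coordinates. These functions do not depend on the path, so (3) proves (a).

**Step 4: the relabelling.** An injective Borel map between standard Borel spaces has a Borel image and a Borel inverse (Kechris, 1995, §15.A). By (a), every signature lies almost surely in $\kappa(\mathcal C)\cap\hat\kappa(\hat{\mathcal C})$. Between the two preimages of this set, $h=\hat\kappa^{-1}\circ\kappa$ is a Borel isomorphism. Applying $\hat\kappa^{-1}$ to (a) proves (b). ∎

### B.3 Proof of Theorem 2

Constants $C$ depend only on $B,d$ and may change from line to line.

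**Step 1: a power series for the extrapolation.** For $x\in E$, the operator $S=f_{xx}^{1/2}Q_xf_{xx}^{1/2}$ satisfies $\|S\|\le B^2$ and $\langle g,Sg\rangle\ge B^{-2}\|g\|^2$ for real $g$. Put $\tau=B^{-6}$ and $\rho=(1-B^{-8})^{1/2}$. Expanding $\|(I-\tau S)g\|^2$ gives $\|I-\tau S\|\le\rho$, and hence $\|(I-\tau T_x)^i\|\le B\rho^i$. Define

$$
Z_x(s)=\sum_{i\ge1}s^i\,\tau Q_x(I-\tau T_x)^{i-1}.
$$

This series is holomorphic for $|s|<1/\rho$ and bounded by $C$ on $|s|\le\theta:=\rho^{-1/2}$. Moreover,

$$
Z_x(1)=Q_xT_x^{-1}=f_{xx}^{-1}.
$$

Its $s^i$ coefficient is a linear combination of $P_x^{(1)},\dots,P_x^{(i)}$. The weights do not depend on the model, and their absolute sum is $\tau(1+\tau)^{i-1}\le2^{i-1}$.

**Step 2: posterior moments.** Put $o=b_2$, and let $g=\prod_{l=1}^q\ell_{oy_lz_l}$ with $y_l,z_l\in E$. Set

$$
Y_l(s)=Z_o(s)f_{oy_l}Z_{y_l}(s)f_{y_lz_l}Z_{z_l}(s)f_{z_lo},
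$$

$$
\Phi(s)=\big\langle\mu_{b_0},\,Q_{b_0}f_{b_0b_1}Q_{b_1}f_{b_1o}\,Y_1(s)\cdots Y_q(s)\,Q_of_{ob_3}\big\rangle=\sum_i\Phi_is^i .
$$

Then $\Phi(1)=p(b)\,\mathbb E[g(c_2)\mid b]$. Cauchy's estimate gives $|\Phi_i|\le C^{q+1}\theta^{-i}$.

Each $\Phi_i$ is a model-independent linear combination of densities of paths in $E$ with at most $i+4$ observations. The absolute sum of its weights is at most the $s^i$ coefficient of $(s/(1-2s))^{3q}$. Evaluating at $s=1/3$ bounds this by $3^i$. So for $0\le L\le n-4$,

$$
|\Phi(1)-\hat\Phi(1)|\le3^{L+1}\varepsilon+C^{q+1}\theta^{-L}.
$$

Take $L=\min\{n-4,\lfloor\log(1/\varepsilon)/\log(3\theta)\rfloor\}$, so that $3^L\varepsilon\le\theta^{-L}$. The case $q=0$ bounds $|p(b)-\hat p(b)|$. Since $p(b)\ge B^{-1}$ and $\hat g\le B^{6q}$, we obtain

$$
\big|\mathbb E[g(c_2)\mid b]-\hat{\mathbb E}[\hat g(\hat c_2)\mid b]\big|\le C^{q+1}\theta^{-L}. \tag{4}
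$$

**Step 3: from moments to transport.** By (2), $\mathbf k=\Psi(\boldsymbol\ell)$. Here $\boldsymbol\ell$ consists of $4d$ loop ratios based at $o$, and $\Psi$ is a fixed Lipschitz map on the cube $[B^{-6},B^6]^{4d}$.

Let $G$ be 1-Lipschitz with $G(0)=0$. The multivariate Jackson theorem (Bagby et al., 2002) gives a polynomial of degree at most $M$ within $C/M$ of $G\circ\Psi$ on the cube. This polynomial is bounded by $C$ there. Expanding it in tensor Chebyshev polynomials shows that its monomial coefficients have absolute sum at most $C^M$. By (4) and Kantorovich duality,

$$
W_1(\Pi,\hat\Pi)\le C/M+C^M\theta^{-L}.
$$

Take $M=\lfloor\gamma L\rfloor$, with $\gamma$ so small that $C^M\le\theta^{L/2}$. This gives $W_1\le C/(L+1)$ for large $L$. For bounded $L$ the same bound holds because $\mathbf k$ is bounded. The first assertion follows.

If $G$ is a polynomial, then $G\circ\Psi$ is a polynomial in loop ratios and their reciprocals. Truncate $1/\ell=B^{-6}\sum_i(1-B^{-6}\ell)^i$ after $M$ terms. The resulting approximant has degree $O(M)$, coefficient sum $e^{O(M)}$ and error exponentially small in $M$. Taking $M$ to be a small multiple of $L$ in (4) gives a difference exponentially small in $L$. This is the second assertion. ∎

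### B.4 Lemmas for the Lower Bounds

**Lemma 2 (Relabellings Preserve Cross-Ratios).** *Let two models with countable $\mathcal X$ satisfy Assumption 1 and have the same law of $x_{0:3}$. Suppose an injective Borel map $h$ carries every posterior $p(c_2\mid x_{0:3})$ to the corresponding posterior of the second model. Then $\hat k(h(c_2))=k(c_2)$ almost surely, for every cross-ratio $k$.*

*Proof.* Summing over $x_0,x_3$ shows that $h$ carries $\nu_{xy}=\mathbb P(x_1=x,x_2=y,c_2\in\cdot)$ to $\hat\nu_{xy}$. An injective Borel map preserves Radon–Nikodym derivatives, and $d\nu_{xy}/d\nu_{x\bar y}=f_{xy}/f_{x\bar y}$. We apply the lemma only when $Q_x$ does not depend on $x$, and we include this in its hypotheses. Positivity of $f$ then makes every $\nu_{xy}$ equivalent to the law of $c_2$. The claim follows because (1) is a quotient of two such derivatives. ∎

From now on $J=[1/4,3/4]$.

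**Lemma 3 (Matched Moments).** *For each $D\ge3$ there are probability measures $m,\hat m$ with support $J$, mean $1/2$ and equal moments up to order $D$, with the following property. For every polynomial $w>0$ on $J$ of degree at most three, the normalizations of $wm$ and $w\hat m$ are at $W_1$-distance at least $\gamma_w/D$. The constant $\gamma_w>0$ depends only on $w$.*

*Proof.* Put $M=D+1$ and $c=\frac12+\frac14\cos\vartheta$. Give $\vartheta\in[0,\pi]$ the two densities $(1\pm\frac12\cos M\vartheta)/\pi$. Orthogonality of cosines gives the mean and the equality of moments.

The function $\psi(c)=M^{-1}\sin^2\vartheta\cos M\vartheta$ satisfies $|\psi|\le1$, $|\psi'(c)|\le8$ and $\int\psi\,d(m-\hat m)=1/(4M)$. The measures $wm$ and $w\hat m$ have the same mass, which is at most $\max_Jw$. Test their normalizations against $\psi/w$, whose Lipschitz constant is bounded in terms of $w$. ∎

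**Lemma 4 (Matched Dense Families).** *Let $m,\hat m,D$ be as in Lemma 3, and let $\sigma>0$. There are four sequences $\xi,\hat\xi,\eta,\hat\eta$ in $C(J)$, indexed by $i\ge0$ and starting with the constant $1$, such that*

$$
\int P\,\xi_i\eta_j\,dm=\int P\,\hat\xi_i\hat\eta_j\,d\hat m \tag{5}
$$

*for all $i,j$ and all polynomials $P$ of degree at most $D$. Each of the four sequences $(\zeta_i)$ also satisfies:*

*(a) $\sum_{i\ge1}\|\zeta_i\|_\infty\le\sigma$.*

*(b) Every cofinite subfamily has dense span in $C(J)$.*

*(c) If $P_i$ are polynomials of degree at most $D$, uniformly bounded on $J$, and $\sum_iP_i\zeta_i=0$, then all $P_i=0$.*

*Proof.* We append continuous piecewise polynomials in pairs. We maintain (5), and we keep the functions $c^l\zeta_i$ with $l\le D$ linearly independent within each sequence. Both properties hold initially.

At step $N$, select one of the four sequences and a polynomial $\phi$ with rational coefficients, so that every such choice occurs infinitely often. Suppose $\eta$ is selected; the other cases are symmetric. Choose an interior point $s$ that is not a breakpoint of any earlier function, and append

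$$
\eta_{\rm new}=\phi+N^{-1}|c-s|,\qquad \hat\eta_{\rm new}=|c-s|+\chi .
$$

Here $\chi$ lies in the span of the existing $c^l\hat\xi_i$, $l\le D$, and is chosen to satisfy (5). These functions are independent and $\hat m$ has full support, so their Gram matrix is invertible and $\chi$ exists.

Independence persists. Every earlier function is a polynomial near $s$, whereas $P(c)|c-s|$ is not unless $P=0$. In each completed sequence, every rational polynomial is the limit of a subsequence. This gives (b).

Multiplying the four functions of index $i\ge1$ by a common positive number preserves (5) and (b). We use a rapid rescaling in the spirit of Erdős and Straus (1953). Once indices up to $j$ are rescaled, let $\delta_j>0$ be the minimum of $\|\sum_{i\le j}P_i\zeta_i\|_\infty$ over the four sequences and over polynomials of degree at most $D$ with $\max_i\|P_i\|_\infty=1$. Rescale successively so that

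$$
\|\zeta_i\|_\infty<2^{-i-1}\min(\sigma,\delta_0,\dots,\delta_{i-1}).
$$

This gives (a). For (c), normalize a nonzero family so that $\sup_i\|P_i\|_\infty=1$, and choose $j$ with $\|P_j\|_\infty>1/2$. The sum up to $j$ has norm at least $\delta_j/2$, and the remainder has smaller norm. So the full sum is nonzero. ∎

### B.5 Proof of Theorem 3

**Step 1: construction.** Let $\mathcal X$ be the set of finite binary words. The word $x$ has length $|x|$ and children $x0,x1$. Apply Lemmas 3–4 with $D=2n$ and a number $\sigma\le1/10$ fixed in Step 5. In each sequence, re-index the terms after the initial constant by $\mathcal X$. We describe the first model; the second uses the hatted objects.

Put $q_x=2^{-2|x|-1}$ and $\epsilon_x=\frac3{10}2^{-|x|}$. Then $\sum_xq_x=1$ and $\sum_x2^{-|x|}q_x=2/3$. Define functions on $J$ by

$$
w_\emptyset=1,\qquad w_{x1}=w_x+(1-c)\eta_x,\qquad w_{x0}=w_x-c\,\eta_x,
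$$

$$
\bar w=\sum_xq_xw_x,\qquad u_x=w_x+2^{-|x|}\bar w,\qquad v_x=q_x(1+\xi_x).
$$

We have $|w_x-1|\le\sigma$, so $0.9\le u_x\le2.2$. Each $u_x$ equals $1+2^{-|x|}$ plus a series in the $\eta_z$ with uniformly bounded affine coefficients. With $\delta=1/30$, set

$$
H_{xy}=c\,1_{y=x1}+(1-c)1_{y=x0}+\epsilon_xq_y,\qquad G_{xy}=(1-\delta c)1_{y=x}+\delta c\,H_{xy}.
$$

Since $cu_{x1}+(1-c)u_{x0}=w_x+2^{-|x|-1}\bar w$ and $\sum_yq_yu_y=\frac53\bar w$, we have

$$
\sum_yH_{xy}u_y=u_x,\qquad\text{and hence}\qquad\sum_yG_{xy}u_y=u_x. \tag{6}
$$

The model is the Doob transform

$$
Q_x=I,\qquad f_{xy}=\frac{G_{xy}u_y}{u_x},\qquad \mu_x=\frac{v_xu_x}{Z},\qquad Z=\sum_x\int v_xu_x\,dm .
$$

By (6), $f$ is a transition probability. Each $f_{xy}$ is positive and continuous on $J$.

**Step 2: equal block laws.** The factors $u$ telescope, so

$$
p(x_{0:n-1})=Z^{-1}\int v_{x_0}\Big(\prod_{t=1}^{n-1}G_{x_{t-1}x_t}\Big)u_{x_{n-1}}\,dm. \tag{7}
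$$

Expand $v$ and $u$. The resulting series converges uniformly, and its polynomial coefficients have degree at most $2(n-1)+1\le D$. By (5), both $Z$ and (7) are the same in the two models.

**Step 3: separation.** Given $y$, choose words with $|x|=|y|+1$ and $|\bar x|=|y|+2$, and put $\bar y=\bar x1$. Then

$$
k_{x\bar xy\bar y}(c)=1+\frac{c}{\epsilon_{\bar x}q_{\bar y}}, \tag{8}
$$

which is positive, bounded and injective.

**Step 4: full injectivity.** Call a family $(\phi_y)$ in $C(J)$ *total* if its span is dense. Call it *free* if $\sum_ya_y\phi_y=0$ and $\sum_y|a_y|\|\phi_y\|_\infty<\infty$ force $a=0$. We claim that, for every $z$, the families $(v_xG_{xz})_x$ and $(G_{zy}u_y)_y$ are total and free.

*The first family.* All but at most two of its members are positive multiples of $c(1+\xi_x)$. Since $\xi_x\to0$ uniformly, the closed span contains $c$, and hence cofinitely many $c\,\xi_x$. Totality follows from Lemma 4(b). In a vanishing combination, the coefficient of $\xi_x$ is $a_xq_xG_{xz}$. Freeness follows from Lemma 4(c).

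*Totality of the second family.* Since $u_{y1}-u_{y0}=\eta_y$, its span contains $c\,\eta_y$ for all but finitely many $y$. Lemma 4(b) applies again.

*Freeness of $(u_y)$.* Suppose $\sum_ya_yu_y=0$ with $a\in\ell^1$. Put $\beta=\sum_y2^{-|y|}a_y$ and $a'=a+\beta q$. Let $S_y$ be the sum of $a'$ over all words beginning with $y$, including $y$. Then

$$
0=\sum_ya'_yw_y=S_\emptyset+\sum_y\big((1-c)S_{y1}-cS_{y0}\big)\eta_y .
$$

By Lemma 4(c), all $S_y$ vanish, so $a'_y=S_y-S_{y0}-S_{y1}=0$. Thus $a=-\beta q$, which gives $\beta=-\frac23\beta$. Hence $a=0$.

*Freeness of the second family.* Suppose $\sum_ya_yG_{zy}u_y=0$. By Lemma 4(c), the coefficient of the initial constant function,

$$
\sum_ya_yG_{zy}(c)\,(1+2^{-|y|}),
$$

is the zero polynomial. Its value at $c=0$ gives $a_z=0$. Its $c^2$ coefficient gives $a_{z0}=a_{z1}=:a^*$. Dividing the original relation by $\delta c$ now gives $\sum_ya_yH_{zy}u_y=0$. Subtracting $a^*$ times the first identity in (6) yields

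$$
\sum_y(a_y-a^*)\epsilon_zq_y\,u_y+a^*u_z=0 .
$$

The coefficients are summable constants, so they all vanish. The coefficient of $u_z$ is $a^*(1-\epsilon_zq_z)$. Hence $a^*=0$, and then $a=0$. This proves the claim.

*The operators.* Totality of $(G_{zy}u_y)_y$ makes $L_{x_3\mid x_2=z,c_2}$ injective on signed measures. Next, by (7),

$$
p(x,z,z',y)=Z^{-1}\int(v_xG_{xz})\,G_{zz'}\,(G_{z'y}u_y)\,dm .
$$

Suppose $\sum_ya_yp(x,z,z',y)=0$ for all $x$, with $\sum_{x,y}|a_y|p(x,z,z',y)<\infty$. This summability is the $\ell^1$ condition for the conditional operator. In both families, the ratio of each member's maximum to its minimum is bounded by an absolute constant. So $\sum_y|a_y|\|G_{z'y}u_y\|_\infty<\infty$.

The continuous function $G_{zz'}\sum_ya_yG_{z'y}u_y$ is orthogonal in $L^2(m)$ to a total family, so it vanishes on $J$. Freeness gives $a=0$. Exchanging the two families handles the other direction. Omitting $G_{zz'}$ and taking $z'=z$ handles $p(x,z,y)$.

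Finally, $G_{yy}\ge1-\delta$ and $\sum_xq_xG_{xy}\le(1+3\delta)q_y$. By (7),

$$
\mathbb P(x_0=y\mid x_3=y)\ge\frac{(1-\sigma)(1-\delta)^3}{(1+\sigma)(1+3\delta)^3}>0.55 .
$$

So $L_{x_0\mid x_3}=0.55\,I+0.45\,L'$ with $L'$ stochastic, and it is injective on $\ell^1$.

**Step 5: distance between the posteriors.** Take $b=(\emptyset,\emptyset,\emptyset,\emptyset)$, and let $\mathbf k$ be (8) with $y=\emptyset$, $x=0$ and $\bar x=00$. The matrix $G$ does not depend on $n$, and $u_x$ and $v_x/q_x$ have absolute upper and lower bounds. So both models belong to $\mathfrak M_B$ for an absolute $B$.

The posterior of $c_2$ given $b$ has density proportional to $(1+\xi_\emptyset)G_{\emptyset\emptyset}^3u_\emptyset$ with respect to $m$, and $|u_\emptyset-2|\le\sigma$. It is therefore within $O(\sigma)$ in total variation of the normalization of $G_{\emptyset\emptyset}^3m$. The same holds in the second model.

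Now $G_{\emptyset\emptyset}^3$ is a fixed positive cubic, and $\mathbf k$ is a fixed nonconstant affine function. Lemma 3 gives $W_1(\Pi,\hat\Pi)\ge\gamma'/n-O(\sigma)$ with absolute constants. Choose $\sigma$ to be a sufficiently small multiple of $1/n$. Lemma 2 then rules out a relabelling. ∎

### B.6 Proof of Theorem 4

**Upper bound.** We may assume that $N$ is large. Put $n'=\min\{n,\lceil\sqrt N\rceil\}$. Let $\tilde p$ be the empirical frequencies of initial paths with at most $n'$ observations. Summing variances over these paths gives

$$
\mathbb E\sum(\tilde p-p)^2\le n'/N\le2N^{-1/2}.
$$

So all errors are at most $N^{-1/8}$, except with probability at most $2N^{-1/4}$.

Output the posterior of any model in $\mathfrak M_B$ that fits $\tilde p$ to this accuracy, or of a fixed member of the class if none does. On the good event, apply Theorem 2 with block length $n'$ and $\varepsilon=2N^{-1/8}$. Off that event, the loss is bounded by a constant. This gives the stated rate.

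**Lower bound.** Put $D=\min\{n,\lceil2\log_2N\rceil+1\}$, and take $m,\hat m$ from Lemma 3. Let

$$
f(x\mid x,c)=c,\qquad f(1-x\mid x,c)=1-c,\qquad \mu\equiv\tfrac12,\qquad Qg=\tfrac12g+\tfrac12\int g\,dm,
$$

and define the second model with $\hat m$. Both models are stationary and belong to $\mathfrak M_{128}$.

At each step a fair coin decides whether the context is kept or redrawn. Given these coins, a path probability is $1/2$ times a product of integrals of polynomials, one for each run of a constant context. The degree of each polynomial is the number of transitions in its run. The two conditional laws therefore agree unless some run has more than $D$ transitions.

Such a run is impossible if $D=n$. Otherwise it occurs somewhere in the sample with probability at most $Nn2^{-D}\le1/2$. Thus the two sample laws are within $1/2$ in total variation.

The posteriors of $c_2$ given $b$ have densities proportional to $c(c+\frac12)^2$ with respect to $m$ and $\hat m$. The map $\mathbf k(c)=c^2/(1-c)^2$ is bi-Lipschitz on $J$. By Lemma 3, $W_1(\Pi,\hat\Pi)\ge\gamma/D$ for an absolute $\gamma>0$.

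Integrate the triangle inequality over the common part of the two sample laws. Every estimator then has risk at least $\gamma/(4D)$ in one of the models. Finally, $1/D\asymp1/n+1/\log N$. ∎

### B.7 Proof of Proposition 1

Let $\mathcal C=\mathbb R^2/\mathbb Z^2$, let $c_0$ be uniform, and set

$$
c_t=Ac_{t-1}+\eta_t,\qquad A=\begin{pmatrix}2&1\\1&1\end{pmatrix},
$$

where the $\eta_t$ are independent wrapped standard Gaussians. The kernel preserves Haar measure and has a smooth positive density. It permutes the characters up to nonzero factors, so it has dense range.

Let $\phi_1,\dots,\phi_4$ be the sine and cosine of $2\pi$ times each coordinate. Take $\mathcal X=\{1,\dots,4\}\times\{\pm1\}$, with $x_0$ uniform and independent of $c_0$, and no rewards. For $0<a<1$, set

$$
f\big((j,s')\mid(i,s),c\big)=\tfrac18\big(1+a\,ss'\phi_j(c)\big).
$$

The functions $\big((1+a\phi_j)/(1-a\phi_j)\big)^2$ are cross-ratios, and they separate contexts. Thus Assumptions 1 and 3 hold.

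We compute the observed law by the lacunarity argument familiar from Riesz products. When a path probability is expanded, every nonconstant term is a combination of expectations

$$
\mathbb E\exp\Big(2\pi i\sum_t\nu_t\cdot c_t\Big),\qquad \nu_t\in\{(0,0),(\pm1,0),(0,\pm1)\},
$$

with some $\nu_t\ne0$. Since $A$ is symmetric, integrating over $c_0$ gives zero unless $\sum_tA^t\nu_t=0$.

Let $\varphi$ be the golden ratio. Pair this sum with the eigenvector $(\varphi,1)$, whose eigenvalue is $\varphi^2$. The last nonzero term, at time $t$, contributes at least $\varphi^{2t}$ in absolute value. The earlier terms contribute at most $\varphi\sum_{l<t}\varphi^{2l}<\varphi^{2t}$. So the sum is nonzero.

The observations are therefore independent and uniform for every $a$. Each of the four cross-ratios above has essential supremum $((1+a)/(1-a))^2$, so distinct values of $a$ violate Theorem 1(a). By Lemma 2, they also violate Theorem 1(b). ∎
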